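\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\sm}{\setminus}
\newcommand{\g}[1]{\langle #1\rangle}

\title{Beyond Mill's first canon: A characterization of seven coalitional
social choice functions for five or more individuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coalitional social choice function selects individuals on the basis of a
ranking of their coalitions. Suzuki, Aleandri and Moretti axiomatized
plurality by slide independence, downward monotonicity, and a strong form of
Mill's method of agreement. We drop the last axiom and ask only that everybody
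be selected when all coalitions are tied. For five or more individuals,
exactly seven functions remain: plurality, anti-plurality, the lexicographic
excellence solution and its dual, two further refinements of plurality, and
the function that always selects everybody. The bound five is sharp. Among the
seven, plurality is identified by its value at one ranking, and it is the only
non-constant function that obeys Mill's method of concomitant variation.
\end{abstract}

\section{Introduction}

This paper determines how much of the axiomatic case for plurality in social
ranking rests on Mill's canons of induction \cite{Mill}. The social ranking
problem \cite{MO} is to evaluate individuals from a ranking of the coalitions
they form. In its set-valued version \cite{KMRV}, a \emph{coalitional social
choice function} (CSCF) returns the best individuals. \emph{Plurality} returns
those who belong to the largest number of top coalitions.

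Suzuki, Aleandri and Moretti \cite[Theorem 1]{SAM1} characterize plurality by
slide independence (SI), downward monotonicity (DMON) and strong top-agreement
(STAG). The last axiom strengthens Mill's first canon. It prescribes the
plurality outcome whenever the top coalitions have a common member. They
observe that the canon itself, top-agreement (TAG), is not enough, because the
lexicographic excellence solution of \cite{BLM} also satisfies it.

We remove the agreement axiom altogether. Our only other requirement,
\emph{total indifference} (TI), is that everybody is selected when all
coalitions are tied. Some condition on that ranking is also needed in
\cite[Theorem 1]{SAM1}, whose axioms leave the outcome there undetermined
(Proposition \ref{prop:limits}). Our main result, Theorem \ref{thm:main}, is
that for five or more individuals exactly seven CSCFs satisfy SI, DMON and TI.
Neutrality is not assumed. For three or four individuals there are further
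solutions, which we do not classify.

There are three consequences for five or more individuals. Under SI, DMON and
TI, the first canon leaves exactly four CSCFs. Under the same axioms, the
first and fifth canons together characterize plurality, so no strengthened
canon is needed. Finally, under SI and DMON alone, imposing STAG at just two
rankings forces plurality at every ranking with at least two classes, and one
ranking never suffices.

The closest later work concerns solutions that return a relation on the
individuals. In \cite{SAM2}, plurality is characterized by SI, neutrality, a
tops-only axiom and an agreement condition on two-class rankings. The
lexicographic excellence solution is characterized there using a stronger form
of SI that allows a class to disappear. In \cite{SAM3}, both are characterized
by consistency axioms on a variable domain of coalitions, and anti-plurality
is also studied. Each of these characterizations isolates one solution. For a
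CSCF, SI says nothing about two individuals unless one of them is selected
both before and after the slide, much like Hansson's independence condition
\cite{Hansson}. It also never changes the number of classes. Most of our proof
deals with these two obstacles. We take from \cite{SAM1} the devices of
sliding matched coalitions out of the top class and of promoting a two-member
coalition. Inserting a third individual between two others is an idea familiar
from Arrow's theorem \cite{Arrow}.

Section \ref{sec:model} presents the model and the axioms. Section
\ref{sec:results} contains the results and their proofs, and Section
\ref{sec:conclusion} gives final remarks.

\section{Model}\label{sec:model}

\subsection{Basics}

Let $X$ be a set of $n\ge3$ individuals, and let $\X$ be the set of its
non-empty subsets, called \emph{coalitions}. A \emph{ranking} is a weak order
$r$ on $\X$. We write $r:\Sigma_1\succ\dots\succ\Sigma_l$ for its equivalence
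classes, and call $r$ \emph{flat} if $l=1$. A coalition is \emph{alone} if it
is the only member of its class. For $\Gamma\subseteq\X$, put
$\Gamma[x]:=\{S\in\Gamma\mid x\in S\}$, and let $x_k:=|\Sigma_k[x]|$.

\begin{definition}
A CSCF assigns a non-empty set $F(r)\subseteq X$ to every ranking $r$.
\end{definition}

For $1\le k<l$, \emph{cut} $k$ is the gap between $\Sigma_k$ and
$\Sigma_{k+1}$. The \emph{score} of $x$ at this cut is $x_1+\dots+x_k$. Cuts
$1$ and $l-1$ are the \emph{top} and \emph{bottom} cuts.

\begin{definition}\label{def:rules}
Each CSCF below compares individuals lexicographically by their scores at the
listed cuts, in the listed order, and selects the best ones. Each selects $X$
at the flat ranking.
\begin{center}
\begin{tabular}{lll}
 & name & listed cuts\\ \hline
$F^X$ & constant $X$ & none\\
$F^P$ & plurality & $1$\\
$F^{PA}$ & plurality refined by $F^A$ & $1,\ l-1$\\
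$F^{PD}$ & plurality refined by $F^D$ & $1,\ l-1,\ l-2,\dots,2$\\
$F^L$ & lexicographic excellence & $1,2,\dots,l-1$\\
$F^A$ & anti-plurality & $l-1$\\
$F^D$ & dual lexicographic excellence & $l-1,\ l-2,\dots,1$
\end{tabular}
\end{center}
We call $F^P,F^{PA},F^{PD},F^L$ \emph{top rules} and $F^A,F^D$ \emph{bottom
rules}.
\end{definition}

Thus $F^A$ minimizes $x_l$. The orders behind $F^L$ and $F^D$ are due to
\cite{BLM}.

\subsection{Axioms for CSCFs}

A family $\Gamma$ is \emph{balanced} for $x,y$ if $|\Gamma[x]|=|\Gamma[y]|$. A
\emph{slide} transfers a proper subfamily of one class to another existing
class. Put $F_{xy}(r):=F(r)\cap\{x,y\}$. Two rankings $r,r'$ \emph{agree on}
$x,y$ if $F_{xy}(r)=F_{xy}(r')$ or one of these sets is empty. To \emph{lower}
a coalition is to give it a worse position, in an existing or a new class,
without changing the order of the others. This is called a deterioration in
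\cite{SAM1}. All axioms below except TI come from \cite{SAM1}.

\begin{definition}
A CSCF $F$ satisfies
\begin{itemize}
\item \emph{Slide Independence} (SI) if two rankings agree on $x,y$ whenever
they differ by the slide of a family balanced for $x,y$;
\item \emph{Downward Monotonicity} (DMON) if a selected individual $x$ stays
selected when a coalition not containing $x$ is lowered;
\item \emph{Total Indifference} (TI) if $F$ selects $X$ at the flat ranking.
\end{itemize}
\end{definition}

The next axioms express Mill's first and fifth canons.

\begin{definition}
A CSCF $F$ satisfies
\begin{itemize}
\item \emph{Top-Agreement} (TAG) if $F(r)=\bigcap\Sigma_1$ whenever this set
is a singleton;
\item \emph{Strong Top-Agreement} (STAG) if $F(r)=\bigcap\Sigma_1$ whenever
this set is non-empty;
\item \emph{Concomitant Variation} (CV) if $x\in F(r)$ whenever
$S\cup\{x\}\succ S$ for every coalition $S\not\ni x$.
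\end{itemize}
\end{definition}

\section{Results}\label{sec:results}

\subsection{On the flat ranking and small populations}

We first explain the two hypotheses TI and $n\ge5$. In a displayed ranking,
``rest'' denotes one class consisting of all coalitions not shown.

\begin{proposition}\label{prop:limits}
(i) If the value of $F^P$ at the flat ranking is changed arbitrarily, STAG, SI
and DMON still hold. (ii) For $n=3$ and for $n=4$, some CSCF outside
Definition \ref{def:rules} satisfies SI, DMON and TI.
\end{proposition}

\begin{proof}
We use that the seven rules satisfy SI and DMON for every $n\ge3$, as shown in
the `if' part of Theorem \ref{thm:main}.

\emph{Proof of (i).} At the flat ranking STAG is vacuous and there are no
slides. Lowering $S\ne X$ there gives $\text{rest}\succ\{S\}$, where $F^P$
selects $X\sm S$. The only other ranking from which lowering $S$ gives the
flat one is $\{S\}\succ\text{rest}$, where nobody outside $S$ is selected. So
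DMON holds.

\emph{Proof of (ii).} For $n=3$ take $G=F^L$ and
\[ r:\ xyz\succ xy\succ z\succ xz\sim yz\succ x\sim y .\]
For $n=4$ take $G=F^D$ and
\begin{multline*}
r:\ z\succ xzw\sim yzw\succ xy\succ xyz\succ zw\succ xyzw\\
\succ x\sim yw\succ xw\sim y\succ xyw\succ w\sim xz\sim yz .
\end{multline*}
In both cases $G(r)=\{x,y\}$. Put $F(r)=\{x\}$, and $F=G$ elsewhere. Since $x$
and $y$ have equal scores in $r$, $F$ is none of the seven rules.

SI can fail only for the pair $x,y$ and a slide from $r$. For $n=3$ there is
no such balanced slide. For $n=4$ one can slide only $w$, after which $G$
selects $\{w\}$, or $xz$ together with $yz$, after which $G$ selects $\{z\}$.

DMON can fail only if $G$ still selects $y$ after $r$ is changed by raising a
coalition $S\not\ni y$. If $x\in S$, then $x$ beats $y$. Otherwise $n=3$ and
$S=z$, and $z$ wins alone, or $n=4$ and $S\in\{w,zw\}$, and $w$ wins alone.
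\end{proof}

\subsection{Characterization of the seven rules}

\begin{theorem}\label{thm:main}
Let $n\ge5$. A CSCF satisfies SI, DMON and TI if and only if it is one of
$F^X$, $F^P$, $F^{PA}$, $F^{PD}$, $F^L$, $F^A$, $F^D$.
\end{theorem}

\subsubsection*{The `if' part}

TI holds by definition.

\textbf{On SI.} A slide balanced for $x,y$ preserves all their score
differences. If a rule selects one of the two, it selects exactly the best
members of $\{x,y\}$.

\textbf{On DMON.} Let $x$ be selected and lower $S\not\ni x$. Represent
positions by real numbers. For $u\ne x$, let $\delta(t)$ be the number of
coalitions above $t$ that contain $x$, minus the number that contain $u$.
Lowering $S$ weakly increases $\delta$ everywhere. Now $x$ is at least as good
as $u$ for $F^L$ (for $F^D$) exactly when $\delta=0$ or its non-zero value at
the highest (lowest) positions is positive. This property is preserved. So is
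$x_l\le u_l$, because the bottom class is unchanged, gains $S$, or becomes
$\{S\}$. Finally, if $x$ is a plurality winner, the top class can only lose
$S$, so the set of plurality winners weakly shrinks and still contains $x$.
These facts cover all seven rules.

\subsubsection*{The `only if' part}

Let $n\ge5$, let $F$ satisfy the three axioms, and put $M:=2^{n-3}\ge4$. We
first read off a candidate rule $G$ from a small family of rankings (Lemmas
\ref{lem:merge}--\ref{lem:G}). We then show that a minimal advantage at one
cut prevails over any disadvantage at less important cuts (Lemmas
\ref{lem:base}--\ref{lem:simple}). Finally, we reduce all rankings to this
situation.

We represent a non-flat ranking by \emph{levels} in $[0,1]$, with the top class
at $1$ and the bottom class at $0$. Other levels are \emph{interior}. Only the
order of the levels matters, and we rescale when an extreme class is created or
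disappears. A \emph{move} takes a family from one common level to another and
leaves both $0$ and $1$ occupied. It is a slide if the old level stays occupied
and the new one was already occupied. A move balanced for $x,y$ does not change
how any of the seven rules compares $x$ with $y$.

Relative to a pair $x,y$, a coalition is \emph{free} if it contains neither,
\emph{joint} if it contains both, and \emph{separating} otherwise. An
\emph{$x$-coalition} is a separating coalition containing $x$. The other
individuals are \emph{outsiders}. Each outsider belongs to $M$ free coalitions
and is missing from $M$ joint ones.

\begin{lemma}\label{lem:merge}
Let $r'$ arise from $r$ by merging an interior class $\Gamma$, balanced for
$x,y$, into another class. Suppose that a free coalition $U$ has level $1$ in
$r'$, and that the top class of $r$ is not $\{U\}$. Then $r$ and $r'$ agree on
$x,y$.
\end{lemma}

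\begin{proof}
Assume that $F_{xy}(r)$ and $F_{xy}(r')$ are non-empty. Let $s$ be the level
of $\Gamma$ in $r$, and let a subscript $t$ mean that $U$ has been put at
level $t$. By DMON,
$F_{xy}(r')\subseteq F_{xy}(r'_s)\subseteq F_{xy}(r'_0)$. As $r'$ and $r'_0$
differ by a balanced slide, the three sets are equal. Likewise
$F_{xy}(r)=F_{xy}(r_s)$, where $r_s=r$ if $U\in\Gamma$. Finally, $r_s$ and
$r'_s$ differ by the balanced slide of $\Gamma\sm\{U\}$.
\end{proof}

A \emph{contest} is a pair $\{S,X\sm S\}$ of coalitions. It is \emph{tied} if
both sides have the same level, and \emph{decided} otherwise. If $S$ has level
$b$ and $X\sm S$ has level $a<b$, the members of $S$ \emph{win} the contest,
its \emph{interval} is $[a,b]$, and it \emph{crosses} the cuts between these
levels. A contest is \emph{neutral} for $x,y$ if one of its sides is free. For
any two pairs, at least $M-1\ge3$ contests are neutral for both.

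A \emph{block} is a tied contest or the family $\{X\}$. Blocks are balanced for
all pairs. Rankings that agree on all pairs have the same value of $F$, so
sliding a block does not change $F$. To \emph{tidy} a ranking is to put $X$ at
level $0$ and all tied contests at level $1$.

\begin{lemma}\label{lem:tidy}
If, for some pair, at most one neutral contest of $r$ is decided, then tidying
$r$ does not change $F(r)$.
\end{lemma}

\begin{proof}
Every pair has at least two tied neutral contests. We use induction on the
number of blocks at interior levels. If there are none, slide a tied contest to
level $1$ if none is there, then $X$ to level $0$, then the other tied contests
to level $1$.

Otherwise fix a pair $p,q$. If one of its tied neutral contests is interior,
move that contest to level $1$. If not, we may assume after a slide that one of
them is at level $1$, and we move any interior block to level $1$. By SI or
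Lemma \ref{lem:merge}, the result agrees with $r$ on $p,q$. By induction it has
the same value as the tidy ranking. As $p,q$ were arbitrary, the claim follows.
\end{proof}

Call a ranking \emph{open} if every pair has a neutral contest tied at level
$1$. This holds if, for some pair, all but at most two neutral contests are
tied at level $1$. We need three facts.

\begin{itemize}
\item[(A)] \emph{Open rankings that differ by a move balanced for $x,y$ agree
on $x,y$, provided the old level stays occupied or the new one was already
occupied.} This follows from SI and Lemma \ref{lem:merge}. In particular,
tidying an open ranking does not change $F$.

\item[(B)] \emph{Let $r$ be tidy, with the contest of $\{z\}$ tied. Let $r'$
differ only in that $z$ wins this contest, and let $r'$ be open. Then
$F(r')=\{z\}$ or $F(r')\sm\{z\}=F(r)\sm\{z\}$. Moreover, $z\in F(r)$ implies
$z\in F(r')$.} Indeed, up to moves of a block, lowering $\{z\}$ turns $r'$ into
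$r$, and lowering $X\sm\{z\}$ turns $r$ into $r'$. Apply DMON, and apply (A) to
the pairs not containing $z$.

\item[(C)] \emph{Let $r$ be tidy and open. Define its lift $r^\varepsilon$ by
raising all coalitions at level $0$, except $X$, to a level $\varepsilon>0$
below all other positive levels. If $F(r^\varepsilon)=\{x\}$, then
$F(r)=\{x\}$.} Indeed, suppose $r^\varepsilon\ne r$ and $y\in F(r)\sm\{x\}$.
Lower a free coalition $U$ from level $1$ to a new bottom class, and slide $X$
there. Then $y$ is still selected, and sliding $U$ back gives $r^\varepsilon$,
contrary to SI.
\end{itemize}

Write $\g{x{:}I,\,y{:}J,\dots}$ for the tidy ranking whose only decided
contests are those of $\{x\},\{y\},\dots$, won by these singletons with
intervals $I,J,\dots$. A degenerate interval, written $\mathbf 0$, stands for a
tied contest. All these rankings are open. Given one of the seven rules $G$,
the \emph{leading cut} of a ranking is the first cut listed by $G$ that some
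contest crosses, if there is one.

\begin{lemma}\label{lem:G}
One of the seven rules, $G$, has the following properties.
\begin{itemize}
\item[(a)] If $\g{x{:}I}$ has no leading cut, then $F\g{x{:}I}=X$.
\item[(b)] If $\g{x{:}J,\,y{:}I}$ has a leading cut, crossed only by the
contest of $\{x\}$, then $F\g{x{:}J,\,y{:}I}=\{x\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Lower $\{z\}$ in the flat ranking. By TI and DMON, everybody other than $z$ is
selected. Slide $X$ down and then $\{z\}$ up, which gives $\g{\,}$. By SI,
$F\g{\,}$ contains both or neither of any two individuals other than $z$. As
$z$ is arbitrary, $F\g{\,}=X$.

By (B), $x\in F\g{x{:}I}$, so $F\g{x{:}I,\,y{:}J}$ contains $x$ or equals
$\{y\}$. If $I=J$, moving $\{x\}$ and $\{y\}$ down together ties all contests.
So both $x$ and $y$ are then selected, by (A).

Suppose $x\in F\g{x{:}I,\,y{:}J}$, and put $W=F\g{x{:}I,\,y{:}J,\,z{:}K}$. By
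(B), there are two alternatives:
\begin{itemize}
\item $x\in W$, and then $x\in F\g{x{:}I,\,z{:}K}$;
\item $W=\{z\}$, and then $x\notin F\g{x{:}I,\,z{:}K}$ and
$y\notin F\g{y{:}J,\,z{:}K}$.
\end{itemize}
The second is impossible for $K=I$ and for $K=J$. Taking $K=J$ gives
$x\in F\g{x{:}I,\,z{:}J}$. Taking $K=I$, (B) gives $z\in W$ and then
$z\in F\g{z{:}I,\,y{:}J}$. Hence the statement $x\in F\g{x{:}I,\,y{:}J}$ does
not depend on the names $x,y$. We write it as $I\unrhd J$. This relation is
complete, and the two alternatives show that it is transitive. Its strict part
$J\rhd I$ means $F\g{x{:}J,\,y{:}I}=\{x\}$. Call $I$ \emph{null} if
$\mathbf 0\unrhd I$, that is, if $F\g{x{:}I}=X$.

Let $J$ be the union of adjacent intervals $I$ and $K$. In
$\g{x{:}I,\,y{:}J}$, each of the two contests has a side at the common endpoint
of $I$ and $J$. Move these two sides to the other endpoint of $I$. After
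tidying, this gives $\g{y{:}K}$. By (A), $J\unrhd I$, strictly if and only if
$K$ is not null. So $\unrhd$ is monotone under inclusion, and a union of two
adjacent null intervals is null. Comparisons depend only on the relative order
of $0$, $1$ and the endpoints.

\emph{Suppose that the intervals inside $(0,1)$ are null.} Fix $0<s<1$. Take
$G=F^X$, $F^P$, $F^A$ or $F^{PA}$ according as neither, only the first, only
the second, or both of $[s,1]$ and $[0,s]$ are non-null. An interval is then
null exactly when it crosses no listed cut. This gives (a). It also gives (b),
except when $G=F^{PA}$, $1\in J\sm I$ and $0\in I$. That case follows from (C).

\emph{Suppose that they are not null.} Let $0<a<s<b<1$. If
$[s,b]\unrhd[a,s]$, then $[s,b]\unrhd[a/2,s]\rhd[a,s]$, so $[s,b]\rhd[0,s]$ by
(C). Take $G=F^L$. Otherwise $[a,s]\rhd[s,b]$. If in addition
$[s,1]\unrhd[a,s]$, the same argument gives $[s,1]\rhd[0,s]$, and we take
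$G=F^{PD}$. If not, then $[a,s]\rhd[s,1]$, and we take $G=F^D$. In each case
(a) concerns only $I=\mathbf 0$, and (b) follows from these strict comparisons
by monotonicity.
\end{proof}

We fix this $G$ and prove $F=G$.

Split $X\sm\{x\}$ into two disjoint sets $B,B'$. The corresponding
\emph{$x$-packet} consists of the contests $\{B\cup\{x\},B'\}$ and
$\{B'\cup\{x\},B\}$. If $B$ or $B'$ is empty, it consists of the contest of
$\{x\}$ only. The $2M\ge8$ $x$-packets partition the contests. For $y\ne x$, at
most one contest of an $x$-packet is neutral for $x,y$. Call the sides
containing $x$ \emph{upper} and the other sides \emph{lower}. Then $x$ occurs
once more than every other individual in the upper sides, and once less in the
lower sides. A packet \emph{has interval} $J$ if $x$ wins each of its contests
with interval $J$.

Suppose that in a tidy ranking an $x$-packet $\Pi$ has interval $[a,b]$,
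another $x$-packet $\Pi'$ is tied, and some further contest is tied. Slide
$\Pi'$ to level $b$. Then slide the upper sides of $\Pi$ together with the
lower sides of $\Pi'$ to level $a$. Then slide $\Pi$ to level $1$. These slides
are balanced for all pairs. So we may \emph{exchange} $\Pi$ for $\Pi'$ without
changing $F$.

\begin{lemma}\label{lem:base}
Let an $x$-packet have interval $J$ in $r$, possibly $J=\mathbf 0$. If no other
contest is decided, then $F(r)=F\g{x{:}J}$. If exactly one other contest is
decided, with interval $I$, won by $y$ and lost by $x$, then $r$ agrees with
$\g{x{:}J,\,y{:}I}$ on $x,y$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tidy} we may assume that $r$ is tidy. An exchange proves the
first claim. For the second, assume $F_{xy}(r)\ne\emptyset$, and let $\Pi$ be
the $y$-packet containing the other contest. At most three $x$-packets meet
$\Pi$ or contain the contest of $\{y\}$. After an exchange, ours is not one of
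them. If $\Pi$ has a second contest, it is tied and neutral for $x,y$. Slide it
to the upper end of $I$, and slide its free side to the lower end. By DMON and
SI, $F_{xy}$ is unchanged. Now exchange $\Pi$ for the contest of $\{y\}$, and
then the $x$-packet for the contest of $\{x\}$.
\end{proof}

\begin{lemma}\label{lem:null}
If $r$ has no leading cut, then $F(r)=X$.
\end{lemma}

\begin{proof}
We use induction on the number $\mu$ of decided contests. For $\mu=0$, use TI,
Lemma \ref{lem:tidy} and $F\g{\,}=X$. Let $\mu\ge1$, so that $G$ lists at most
the top and bottom cuts.

If $x$ wins a contest, raise its losing side to tie it. This creates no leading
cut, because level $0$ can be vacated only if $G$ does not list the bottom cut.
Induction and DMON give $x\in F(r)$.

Now let $x$ lose all decided contests. If $\mu=1$, any winner $y$ of the
contest is selected, and Lemmas \ref{lem:base} and \ref{lem:G}(a) give
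$x\in F(r)$. If $\mu\ge2$, take winning sides $S_1,S_2$ and $z\in S_1\sm S_2$.
Raising the lower of $S_1,S_2$ to the level of the other creates no leading
cut. So by DMON we may assume that their levels are equal. Then $z$ is
selected, and sliding $S_2$ down to its complement is balanced for $x,z$.
Induction and SI give $x\in F(r)$.
\end{proof}

This finishes the case $G=F^X$, which we now exclude. Call $r$
\emph{$x$-simple} if it has a leading cut, the contests crossing that cut are
exactly those of one $x$-packet, and $x$ wins them. The other decided contests
are called \emph{extra}. There are two types.
\begin{itemize}
\item[$(\uparrow)$] $G=F^L$, or $G$ is another top rule and the top cut is
leading. The leading cut is the highest crossed cut, and the extra contests lie
below it.
\item[$(\downarrow)$] $G$ is a bottom rule, or $G\in\{F^{PA},F^{PD}\}$ and the
top cut is not crossed. The leading cut is the lowest crossed cut, and the
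extra contests lie above it.
\end{itemize}
Tidying does not affect simplicity.

\begin{lemma}\label{lem:simple}
If $r$ is $x$-simple, then $F(r)=\{x\}$.
\end{lemma}

\begin{proof}
Suppose not. Call a counterexample \emph{minimal} if its number $\mu$ of extra
contests is least among all counterexamples, for all individuals. Let $r$ be
minimal, and call any $y\in F(r)\sm\{x\}$ a \emph{witness}.

\emph{Step 1: a witness wins all extra contests.} Otherwise lower the winning
side of an extra contest lost by $y$ until the contest is tied. The ranking
stays simple, since level $1$ can be vacated only for a bottom rule. By DMON,
$y$ stays selected, contrary to minimality.

\emph{Step 2: at most one contest neutral for $x,y$ is decided.} Suppose there
are two. Both are won by $x$ and $y$. Let $U,V$ be their free sides, with $U$
in an extra contest. Lower the higher of $U,V$ to the level of the other. Then
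$y$ stays selected. Now slide $U$ up to its complement. The result is
$x$-simple, because in type $(\downarrow)$ the coalition lowered does not
belong to the packet. It has $\mu-1$ extra contests, so its value is $\{x\}$.
This contradicts SI.

\emph{Step 3: $x$ wins no extra contest.} By Step 2 and Lemma \ref{lem:tidy},
we may assume that $r$ is tidy, and hence open. An extra contest won by $x$ is
neutral for $x,y$. Tying it would give a smaller counterexample, by (A).

\emph{Step 4: preparation.} If the packet has two contests, move its joint
upper side to the level of its other upper side. By (A), the result is a
minimal counterexample. Using a witness of this new ranking, move the free
lower side to the level of the other lower side. So we may assume that the
packet has an interval. In type $(\uparrow)$ we may also assume, by (C), that
no decided contest has a side at level $0$. Write $J=[a,b]$ for the interval of
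the packet.

By Lemmas \ref{lem:base} and \ref{lem:G}(b), $\mu\ge2$. Choose winning sides
$S_1,S_2$ of extra contests and $z\in S_1\sm S_2$. Then $z$ is neither $x$ nor
a witness, so the contest of $\{z\}$ is tied unless it belongs to the packet.
We can arrange that it is tied. If $\mu\ge3$, there are at least two possible
choices of $z$, and Step 2 applies. If $\mu=2$, we exchange the packet if
necessary.

\emph{Step 5: inserting $z$.} Let $r'$ arise from $r$ by letting $z$ win the
contest of $\{z\}$ with the following interval $K$.
\begin{itemize}
\item[(i)] If $G\in\{F^P,F^A,F^{PA}\}$, take $K=J$.
\item[(ii)] If $G\in\{F^L,F^D\}$, or $G=F^{PD}$ in type $(\downarrow)$, take
$K=[a,c]$ with $a<c<b$. Choose $c$ above all extra contests for $F^L$, and
below all of them otherwise.
\item[(iii)] If $G=F^{PD}$ in type $(\uparrow)$, take $K=[0,e]$, where $e>0$ is
the level of $X\sm S_1$.
\end{itemize}
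Let $y$ be a witness of $r$. In every ranking below, all but at most two
contests neutral for $x,y$ are tied at level $1$, so (A) applies. By (B),
$y\in F(r')$ or $F(r')=\{z\}$.

Suppose $y\in F(r')$. Move the upper sides of the $x$-packet to level $a$. This
is balanced for $y,z$, and gives a $z$-simple ranking with the same $\mu$ extra
contests. By (A) its value is not $\{z\}$, so it is a minimal counterexample.
But $z\in S_1$, contrary to Step 3.

Hence $F(r')=\{z\}$. In case (i), move $\{z\}$ and the upper sides of the
packet to level $a$. This is balanced for $x,z$ and leaves no leading cut.
Lemma \ref{lem:null} and (A) give $x\in F(r')$, a contradiction.

In cases (ii) and (iii), first lower $S_2$ to its complement. Then $z$ stays
selected. In case (ii), move $X\sm\{z\}$ and the lower sides of the packet from
$a$ to $c$. In case (iii), move $\{z\}$ and $X\sm S_1$ from $e$ to $0$. Either
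move is balanced for $x,z$ and ties the contest of $\{z\}$. The result is
$x$-simple with $\mu-1$ extra contests, so its value is $\{x\}$. This
contradicts (A).
\end{proof}

\begin{lemma}\label{lem:guard}
If $G$ is a bottom rule, then $F(r)\subseteq F^A(r)$. If $G$ is a top rule and
$|F^P(r)|\le2$, then $F(r)\subseteq F^P(r)$.
\end{lemma}

\begin{proof}
\emph{Bottom rules.} Suppose $y\in F(r)$ and $x_l<y_l$. Take a $y$-coalition
$B'$ at level $0$, and put $B=X\sm(B'\cup\{x\})$. Lower all free coalitions to
level $0$, and lower $x$-coalitions to level $0$ until $y_l=x_l+1$. Then $y$
stays selected. Slide all bottom coalitions other than $B,B'$ to the top class.
This slide is balanced and gives an $x$-simple ranking, contrary to Lemma
\ref{lem:simple} and SI.

\emph{Top rules.} Choose a counterexample $r$ and $x\in F^P(r)$ so as to
maximize $|\Sigma_1[x]\sm\{X\}|$. Let $y\in F(r)\sm F^P(r)$.

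We may assume that $X$ is not alone. Indeed, if it is alone, it is not at level
$1$. Lower all free coalitions to level $0$. If $X$ is still alone, slide
$\{z\}$ into its class, for some $z\notin F^P(r)\cup\{y\}$. By SI, $y$ or $z$
is then selected. The set of plurality winners has weakly shrunk and contains
$x$, so this is again a maximal counterexample. We rename $y$ if necessary.

Take an $x$-coalition $T$ at level $1$, and put $T'=(X\sm T)\cup\{x\}$. Suppose
that $T'\ne X$ and that $T'$ is not at level $1$. Slide $X$ into its class, and
then slide $T'$ to level $1$. The plurality winners are now $F^P(r)\cap T'$. If
one of them is selected, so is $y$, by SI. Thus we again have a counterexample,
contrary to maximality.

So $T'=X$ or $T'\in\Sigma_1$. Lower $x$-coalitions other than $T$ from level $1$
until $x_1=y_1+1$. Then slide all top coalitions other than $T,T'$ to level
$0$. This slide is balanced and gives an $x$-simple ranking, a contradiction as
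before.
\end{proof}

The \emph{guard level} is $1$ for a top rule and $0$ for a bottom rule. Call
$r$ \emph{guarded} for $x,y$ if $F^P(r)\subseteq\{x,y\}$ in the first case, and
if $F^A(r)\subseteq\{x,y\}$ in the second. By Lemma \ref{lem:guard}, this
implies $F(r)\subseteq\{x,y\}$. So guarded rankings that agree on $x,y$ have
the same value.

\begin{lemma}\label{lem:guarded}
We have $F(r)=G(r)$ if (a) $r$ is guarded for some pair, or (b) $X$ is not
alone in $r$.
\end{lemma}

\begin{proof}
\emph{Proof of (a).} Let $r$ be guarded for $x,y$. By Lemma \ref{lem:guard} we
may assume that the class at the guard level is balanced. All rankings below
are guarded, except the result of the final slide.

\emph{Step 1: we put a free coalition $U$ at level $1$, not alone.} Let $G$ be
a bottom rule. If two free coalitions are off level $0$, move them to level
$1$, using SI or Lemma \ref{lem:merge}. Otherwise slide the non-free bottom
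coalitions to level $1$. Each outsider now lies in at least $M-1$ bottom
coalitions, and $x,y$ lie in none. So we can slide a free coalition to level
$1$.

Let $G$ be a top rule. Slide the free top coalitions to level $0$. We may
assume that some free coalition $V$ is not alone. Otherwise, among the at least
seven free coalitions, some $V$ forms a class $\Sigma_k$ with $3\le k<l$.
Merging it into $\Sigma_{k-1}$ or into $\Sigma_{k+1}$ gives two guarded
rankings that differ by a balanced slide. By DMON, $F(r)$ lies between their
values, so it equals both, and we replace $r$ by one of them.

If $\{x,y\}\notin\Sigma_1$, put $S=\{x,y\}$. Otherwise slide the other top
coalitions to level $0$, and put $S=\{x,y,w\}$ for an outsider $w$. Slide $V$
into the class of $S$, and then $S$ to level $1$. At least two outsiders $v$
now satisfy $v_1\le x_1-2$. For one of them, $U=\{v\}$ is not alone at level
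$0$. Move it to level $1$, using SI or Lemma \ref{lem:merge}.

\emph{Step 2: normal position.} While $U$ is at level $1$ and not alone, SI and
Lemma \ref{lem:merge} cover every balanced move whose old level stays occupied
or whose new level was occupied. Keep $U$ and one companion at level $1$, and
move the other free coalitions to level $0$. Move the joint coalitions to level
$1$. Then move $X$, and the companion if it is free, to level $0$. Finally,
move the separating coalitions at the guard level to the other extreme level.
Neither $F$ nor the comparison of $x$ with $y$ has changed. At the guard level,
every outsider is now worse than $x$ and $y$ by at least $M-1$.

\emph{Step 3: $G$ ties $x$ and $y$.} If $G\in\{F^L,F^D,F^{PD}\}$, every class
is balanced. Move the separating coalitions, class by class, to the extreme
level that is not the guard level. If $G=F^{PA}$, move the separating
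coalitions at level $0$ to an interior level. In all cases, finally slide the
free coalitions from level $0$ to level $1$. The result has no leading cut.
Lemma \ref{lem:null} and SI give $F(r)=\{x,y\}$.

\emph{Step 4: $G$ prefers $x$ to $y$.} Suppose $y\in F(r)$. The following
operations keep $y$ selected.

If $G=F^L$, let $b$ be the highest unbalanced level. It has a surplus of
$x$-coalitions, one of which we call $T$. Move the balanced families of
separating coalitions at levels $\ge b$ to level $0$, leaving only this
surplus. Then lower the surplus coalitions other than $T$ to level $0$. Now $T$
is strictly above all other separating coalitions.

If $G\in\{F^D,F^{PD},F^{PA}\}$, let $a$ be the lowest unbalanced level. It has
a surplus of $y$-coalitions, and $a=0$ for $F^{PA}$. Lower $x$-coalitions from
above to level $a$ until the surplus is one. Some $x$-coalition remains at a
level $t>a$. Keep one $y$-coalition $X\sm T$ at level $a$. Move all other
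separating coalitions at levels $\le a$, in balanced families, to level $t$.
Now $X\sm T$ is strictly below all other separating coalitions.

In both cases, if $T\ne\{x\}$, slide $(X\sm T)\cup\{x\}$ to the level of $T$,
and slide $T\sm\{x\}$ to the level of $X\sm T$. Finally, slide the free
coalitions other than $T\sm\{x\}$ from level $0$ to level $1$. The result is
$x$-simple, contrary to Lemma \ref{lem:simple} and SI. Hence $F(r)=\{x\}$.

\emph{Proof of (b).} By TI, assume that $r$ is not flat. Say that $x,y$ is
\emph{settled} at $r$ if $F_{xy}(r)$ is empty or consists of the members of
$\{x,y\}$ that are best for $G$. For $x\in G(r)$, we have $F(r)=G(r)$ exactly
when all pairs $x,y$ are settled.

Fix $x\in G(r)$ and $y\ne x$. Put $H=\{x,y\}$ for a top rule and
$H=X\sm\{x,y\}$ for a bottom rule. If $H$ is not at the guard level, slide $X$
into its class, which does not change $F$, and slide $H$ to the guard level. If
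$H$ is there already, slide a balanced family away from that level so that only
$H$ and the surplus of separating coalitions remain. Either way the result is
guarded. By (a) and SI, the pair is settled.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Suppose $F\ne G$. Consider the triples $(r,x,y)$ such that $x\in G(r)$ and
$x,y$ is not settled at $r$. Choose one that
\begin{center}
(1) minimizes $l$, then (2) maximizes $x_1$, and then\\
(3) maximizes the number of free coalitions at level $0$.
\end{center}
By Lemma \ref{lem:guarded}(b), $X$ is alone. By SI,
\begin{equation}\tag{$*$}
F(r')\ne G(r')\quad\text{if $r'$ arises from $r$ by a balanced slide and }
x\in G(r').
\end{equation}
Sliding a joint coalition upward keeps $x$ selected by $G$. So, by $(*)$ and
(2), every joint coalition is at level $1$ or alone. Sliding a free coalition
downward keeps $x$ selected by $G$ and preserves $F_{xy}$. So, by (3), every
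free coalition is at level $0$ or alone.

The \emph{decisive cut} of $u\ne x$ is the first listed cut at which the scores
of $x$ and $u$ differ, if any. Let a free coalition form an interior class
$\Sigma_{k+1}$, where $k\ge2$ if $G$ is a top rule. Let $r^+$ and $r^-$ arise
by merging it upward and downward. If $x\in G(r^+)$, then (1) and DMON give
\[ \emptyset\ne G_{xy}(r^+)\subseteq F_{xy}(r)\subseteq G_{xy}(r^-), \]
and the pair would be settled. So deleting cut $k$ makes $x$ lose, and $k$ is
the decisive cut of some outsider.

Let $E$ be the set of outsiders whose decisive cuts arise in this way. At most
one free coalition off level $0$ has not been considered: one in $\Sigma_2$ for
a top rule, or in $\Sigma_1$ for a bottom rule. Hence at most $|E|+1\le n-1$
free coalitions are off level $0$. Consequently $\Sigma_l$ contains at least
$2^{n-2}-n\ge3$ free coalitions, and no joint one.

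\emph{Case 1: $G=F^P$.} If $\Sigma_1=\{X\}$, Lemma \ref{lem:null} gives
$F(r)=G(r)$. Otherwise slide a free coalition from level $0$ into the class of
$X$. This contradicts $(*)$ and Lemma \ref{lem:guarded}(b).

\emph{Case 2: $G\in\{F^{PA},F^{PD}\}$ and $x_1>y_1$.} Then $y\in F(r)$ and
$X\notin\Sigma_1$. Lower $X\sm\{x,y\}$ to a new bottom class, so that $y$ stays
selected. Slide another free coalition from $\Sigma_l$ into the class of $X$.
By Lemma \ref{lem:guarded}(b), the value is now $\{x\}$, contrary to SI.

\emph{Case 3: $G$ is a bottom rule, or $G\in\{F^{PA},F^{PD}\}$ and $x_1=y_1$.}
Then $x_l\le y_l$. Every $u\in E$ has $u_l=x_l$ and is strictly worse than $x$.
Call an outsider \emph{covered} if it lies in a free bottom coalition. If some
outsider is not covered, then $n-1\le M\le|E|+1$, so $E$ contains all
outsiders.

We construct a non-empty balanced $\Gamma\subsetneq\Sigma_l$ such that all
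outsiders are strictly worse than $x$ after $\Gamma$ is slid to any higher
class, other than $\Sigma_1$ for a top rule.
\begin{itemize}
\item If $x_l>0$, let $\Gamma$ consist of the bottom $x$-coalitions and equally
many bottom $y$-coalitions. After the slide, $x$ lies in no bottom coalition.
An outsider $u$ that also lies in none is not covered, so $u\in E$. Then
$\Gamma$ is balanced for $x,u$, and $u$ stays strictly worse.
\item If $x_l=0$, covered outsiders are not in $E$. Some outsider is covered,
so all are, and $E=\emptyset$. Each outsider then lies in at least $M-1$ free
bottom coalitions. Let $\Gamma$ consist of any one free bottom coalition.
\end{itemize}
If $G$ is a bottom rule or $X\notin\Sigma_1$, sliding $\Gamma$ into the class
of $X$ contradicts $(*)$ and Lemma \ref{lem:guarded}(b). Otherwise
$\Sigma_1=\{X\}$, and all other joint coalitions are alone in interior classes.
Put $S=\{x,y\}$, and obtain $r'$ by sliding $\Gamma$ into the class of $S$.

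\emph{Case 4: $G=F^L$.} Suppose that every outsider is missing from some joint
top coalition. Sliding a maximal balanced family of separating coalitions out
of $\Sigma_1$ then gives a guarded ranking, contrary to $(*)$ and Lemma
\ref{lem:guarded}(a). So for some outsider $z$, the $M$ joint coalitions
missing $z$ are alone in interior classes. Let $S$ be the lowest of them. Every
outsider is missing from at least two of them, and hence has a decisive cut
above $S$. Obtain $r'$ by sliding one free bottom coalition into the class of
$S$, choosing $\{z\}$ if it is at level $0$. The scores at cuts above $S$ do
not change.

\emph{Conclusion in Cases 3 and 4.} We have $x\in G(r')$, and all outsiders are
strictly worse than $x$ in $r'$. By $(*)$, some pair $x,u$ is not settled at
$r'$. The pair $x,y$ is settled at $r'$, for otherwise sliding $S$ to level $1$
would contradict (2). So $u$ is an outsider and $u\in F(r')$.

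In Case 4, lower all coalitions of $r'$ that miss both $x$ and $u$ to level
$0$. The pair $x,u$ stays unsettled, $G$ still selects $x$, $l$ does not
increase, and $x_1$ is unchanged. By (3), all free coalitions of the original
triple were therefore at level $0$, and the coalition we slid was $\{z\}$. If
$u\ne z$, SI applied to $u$ and a member of $F_{xy}(r)$ shows
$F_{xy}(r')\ne\emptyset$. Then $F_{xy}(r')=F_{xy}(r)$, and $x,y$ would not be
settled at $r'$. Hence $u=z$.

In both cases, $r'$ thus has at least $M-1\ge3$ interior classes that consist
of one coalition missing $u$. Merge one of them into the class below, choosing
it so that the deleted cut is not the decisive cut of $u$ in $r'$. Then $u$ is
still strictly worse than $x$ for $G$, but $F$ selects $u$ by DMON. This
contradicts (1).
\end{proof}

\begin{proposition}
SI, DMON and TI are logically independent.
\end{proposition}

\begin{proof}
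\textbf{On TI.} The constant CSCF with value $\{x\}$ satisfies SI and DMON, but
not TI.

\textbf{On DMON.} Minimizing $x_1$ satisfies SI and TI. It violates DMON when
$\{y\}$ is lowered in the flat ranking, since only $y$ stays selected.

\textbf{On SI.} Split-plurality \cite{SAM1} maximizes
$\sum_{S\in\Sigma_1[x]}1/|S|$. It satisfies TI by symmetry, and DMON for the
same reason as plurality. It selects $X$ at $\{X\}\succ\text{rest}$, but only
$x$ after $\{x\}$ and $\{y,z\}$ are slid to the top class. This violates SI.
\end{proof}

\subsection{Plurality and Mill's canons}

Fix distinct $x,y\in X$, and consider the rankings
\[ r^\circ:\ \{X\}\succ\text{rest},\qquad
r^*:\ \{\{x,y\}\}\succ\text{rest}\succ\{\{y\}\}. \]
STAG requires $F(r^\circ)=X$ and $F(r^*)=\{x,y\}$.

\begin{corollary}\label{cor:mill}
Let $n\ge5$, and let $F$ satisfy SI, DMON and TI.
\begin{itemize}
\item[(i)] $F$ satisfies TAG if and only if $F\in\{F^P,F^{PA},F^{PD},F^L\}$.
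\item[(ii)] $F$ satisfies CV if and only if $F\in\{F^P,F^X\}$. In particular,
$F$ satisfies TAG and CV if and only if it is plurality.
\item[(iii)] $F$ is plurality if and only if $F(r^*)=\{x,y\}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to inspect the seven rules.

(i) The top rules refine $F^P$, so they satisfy TAG. None of the other three
selects $\{x\}$ at $\{\{x\}\}\succ\text{rest}\succ\{\{x,y\}\}$.

(ii) $F^X$ clearly satisfies CV. So does $F^P$, since the premise of CV puts
the individual in every top coalition. Now rank larger coalitions above smaller
ones, with ties within each size, and then lower $\{x\}$ to a new bottom class.
CV requires the value $X$. The other five rules exclude $x$, which is tied with
everybody at all cuts except the bottom one.

(iii) At $r^*$, $F^P$ selects $\{x,y\}$, $F^X$ selects $X$, $F^A$ selects
$X\sm\{y\}$, and the other four select $\{x\}$.
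\end{proof}

The last result does not assume TI, and its hypotheses all follow from those of
\cite[Theorem 1]{SAM1}.

\begin{corollary}
Let $n\ge5$, and let $F$ satisfy SI and DMON. If $F(r^\circ)=X$ and
$F(r^*)=\{x,y\}$, then $F=F^P$ at every non-flat ranking. Agreement with $F^P$
at a single ranking never suffices for this conclusion.
\end{corollary}

\begin{proof}
Slides of blocks turn $r^\circ$ into $\text{rest}\succ\{X\}$, so $F$ selects
$X$ there. Lower any $S\ne X$ into the class of $X$, and slide $X$ up. This
shows that $F$ selects all of $X\sm S$ at $\text{rest}\succ\{S\}$. Hence
redefining $F$ to be $X$ at the flat ranking preserves DMON. It also preserves
SI, and Corollary \ref{cor:mill}(iii) applies. For the last claim, given any
$r$, the constant CSCF with value $F^P(r)$ satisfies SI and DMON.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For five or more individuals, SI, DMON and TI already force a CSCF to count
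memberships lexicographically, in one of seven ways. Mill's canons serve to
choose among these: the first leaves four, and adding the fifth leaves only
plurality. We have not determined the full list of solutions for three or four
individuals, or the solutions of SI and DMON without TI.

\end{document}
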